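# The Minimax Exponent for Continuous Treatments under Smooth Covariate Shift in Gaussian MMD Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound behind ADMIT [1] rests on two assumptions. The expected loss at each dose lies in a class $\mathcal G$, and the covariate distribution is Lipschitz in the dose for the integral probability metric (IPM) of $\mathcal G$. The bound contains an IPM term that does not vanish and a remainder of order $n^{-1/3}$. We ask how accurately any procedure can estimate the dose-averaged marginal loss under these assumptions, given a uniform dose, bounded responses and strict overlap. Nothing else is assumed about the covariate law, or about how individual responses vary with the dose.

For the Gaussian kernel on the unit ball, the minimax root-mean-square error is $n^{-1/4+o(1)}$, already in dimension one and uniformly in the dimension. The same rate holds for estimating a Lipschitz average dose-response function, and for Matérn kernels of smoothness above 4 in fixed dimension. By contrast, the Wasserstein distance on an interval permits $n^{-1/3}$, while for suitable universal kernels the rate is arbitrarily slow.

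## A Introduction and Related Work

### A.1 Causal inference for continuous treatments

In observational data, units that receive different doses have different covariate distributions. Shalit et al. [2] and Johansson et al. [3] bound the resulting counterfactual loss for binary treatments by a factual loss plus an IPM between the two groups. With a continuous treatment, each group contains at most one unit. Wang et al. [1] therefore assume that the groups shift smoothly in the IPM and pool nearby doses. Their algorithm, ADMIT, uses the maximum mean discrepancy (MMD) of a Gaussian kernel.

Other work on the average dose-response function (ADRF) uses different conditions. Kennedy et al. [4] require a consistent estimate of the outcome regression or of the treatment density. Bonvini and Kennedy [5] obtain faster rates when these functions are Hölder smooth. Kim and Wang [6] prove minimax rates for kernel regression that is smooth in dose and covariates jointly. Balancing weights for continuous treatments are developed in [7, 8].

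The assumptions of [1] make the outcome regular only in the covariates, and the assignment regular only in the dose and in a weak norm. To our knowledge, the minimax rate under these assumptions has not been determined for the Gaussian MMD.

### A.2 Connection between smooth covariate shift and functional estimation

Our lower bound compares two priors, as Robins et al. [9] do for causal functionals, and matches their moments in the manner of [10, 11]. The closest constructions are those of Zeng et al. [12] for discrete covariates and of Aronow and Lopatto [13] for variance estimation under rough designs. Hiding a confounder in the fine digits of a continuous variable is an idea of Shah and Peters [14].

The new difficulty is that smooth shift limits how fast the design may oscillate. We overcome it with a hierarchy of priors that moves covariate variance between neighbouring spatial scales, each at its own speed.

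Lipschitz change in a discrepancy is also a standard assumption in learning under drift [15]. Our estimator is a stochastic gradient version of least-squares importance fitting [16], analysed by a telescoping argument like that of kernel herding [17].

### A.3 Theoretical connection between this work and ADMIT

Theorem 1 of [1] bounds the ADRF error through the dose-averaged marginal loss $\mathbb E_T[\epsilon(f_T)]$. Theorems 2–4 there bound $\epsilon(f_t)$ by a re-weighted factual loss, a maximal IPM, and remainders. For windows of length $\delta$, the remainders in Theorem 3 and Lemma 4 of [1] have order $n^{-1/3}+\delta+(n\delta)^{-1/2}$, which is $n^{-1/3}$ at the best $\delta$.

By the triangle inequality, the maximal IPM is at least half the largest distance between two dose groups, whatever the weights. The natural improvement would remove this term and keep the remainder. We show that for the Gaussian kernel the term can be removed, but the exponent of the remainder must then fall from $1/3$ to $1/4$.

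The table gives minimax *squared* errors under Assumptions 1–3 below. Each entry applies both to the dose-averaged marginal loss and to a Lipschitz ADRF.

| Class $\mathcal G$ | Minimax squared error | Result |
|---|---|---|
| Sufficiently rich and bounded in $C^s$, $2<s\le4$ | at least $n^{-2/s-o(1)}$ | Theorem 1 |
| Gaussian kernel on the unit ball, any dimension | $n^{-1/2+o(1)}$ | Theorem 3 |
| Matérn kernel of smoothness above 4 on the unit ball, fixed dimension | $n^{-1/2+o(1)}$ | Theorem 3 |
| Lipschitz functions on an interval | $O(n^{-2/3})$ | Property 1 |
| Suitable universal kernels | arbitrarily slow | Theorem 4 |

Thus a smoother class can make estimation polynomially harder. It shrinks the outcome model, but it also weakens the smooth shift assumption.

## B Proofs

We observe $n$ i.i.d. copies of $(X,T,Y)$, where $X\in\mathcal X$, $T$ is uniform on $[0,1]$, and $Y\in[0,1]$. Let $p$ be the law of $X$, and let $p_t$ be its law given $T=t$. Let $\mu_t(x)$ be a jointly measurable version of $\mathbb E[Y\mid X=x,T=t]$, and put

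$$\mu(t)=\int\mu_t\,dp,\qquad \theta=\int_0^1\mu(t)\,dt .$$

Under unconfoundedness, $\mu(t)$ is the ADRF when $Y$ is the outcome. It is the marginal loss $\epsilon(f_t)$ when $Y$ is the loss of a fixed hypothesis. Our lower bounds use binary outcomes, for which the two coincide under the squared loss with $f\equiv0$.

Write $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\int g\,d\nu|$, so that $\mathrm{IPM}_{\mathcal G}(P,Q)=\|P-Q\|_{\mathcal G}$. Fix $\alpha>0$ and $B>1$.

**Assumption 1.** *$\mu_t\in\mathcal G$ for every $t$.*

**Assumption 2.** *$p/B\le p_t\le Bp$ for every $t$.*

**Assumption 3.** *$\mathrm{IPM}_{\mathcal G}(p_t,p_{t'})\le\alpha|t-t'|$ for all $t,t'$.*

Assumption 1 is what the proof of Lemma 1 in [1] uses, and Assumption 3 is Assumption 3 of [1]. Define

$$R_n=\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta)^2,\qquad M_n=\inf_{\hat\mu}\sup\mathbb E\int_0^1(\hat\mu(t)-\mu(t))^2dt .$$

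Both suprema run over laws satisfying Assumptions 1–3. For $M_n$ we also require $t\mapsto\mu(t)$ to be 1-Lipschitz.

Suppose two priors on this smaller model fix $\theta$ at values $\theta_0$ and $\theta_1$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the sample. Since $(\int\hat\mu-\theta)^2\le\int(\hat\mu-\mu)^2$, the usual reduction to testing gives

$$\min(R_n,M_n)\ge\tfrac18(\theta_1-\theta_0)^2(1-\mathrm{TV}).\tag{1}$$

Throughout, $\psi:[0,1]\to[0,1]$ is a fixed nonzero $C^\infty$ function supported in $(0,1/2)$.

### B.1 Lower bound for smooth function classes

For $2<s\le4$, call $\mathcal G$ *$s$-regular* if it is convex and symmetric, and $\mathcal X$ contains a segment, identified with $[-1,1]$, on which:

- $\mathcal G$ is bounded in the Hölder norm $C^s$;
- for some positive $C^\infty$ function $\gamma$, the span of $\mathcal G$ contains $\gamma P$ for every polynomial $P$.

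The first lemma splits a number $b$ into random shares $\beta_i$. Low-order moments reveal nothing about $b$ if each share is seen only together with its multiplier $U_i$.

**Lemma 1.** *Let $m\ge1$ and $0<\kappa<1$. There is $C_0\ge1$ such that, for every $M>0$, there is a measurable family of laws $\Pi_b$, $|b|\le M$, of*

$$(U,\beta)\in[1-\kappa,1+\kappa]^{m+1}\times[-C_0M,C_0M]^{m+1}$$

*with the following properties.*

1. *$\sum_i\beta_i=b$ almost surely.*
2. *For multi-indices $j,h$ with $|j|,|h|\le m$, the moment $\mathbb E_{\Pi_b}[U^j\beta^h]$ is a polynomial in $b$ of degree at most $\max\{h_i:j_i=0\}$.*

*Proof.* By scaling, take $M=1$. Let $U$ be uniform on its cube. Independently, let $Z$ be uniform on the unit ball of $H=\{z\in\mathbb R^{m+1}:\sum_i z_i=0\}$.

Let $\mathcal R$ be the span of the functions $U^jP(Z)$, where $|j|\le m$ and $P$ is a polynomial on $H$ of degree at most $m$. For each $j$, fix an index $i(j)$ with $j_{i(j)}=0$. One exists because there are $m+1$ coordinates. With $e_i$ the coordinate vectors, define a linear functional on $\mathcal R$ by

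$$\Lambda_y(U^jP)=\mathbb E[U^j]\;\mathbb E\big[P\big(Z+y(e_{i(j)}-e_1)\big)\big].$$

This is well defined because $\mathcal R$ is a direct sum over $j$ and $e_{i(j)}-e_1\in H$.

The space $\mathcal R$ is finite dimensional, so there is a unique $f_y\in\mathcal R$ with $\Lambda_y(F)=\mathbb E[f_yF]$ for all $F\in\mathcal R$. It depends continuously on $y$, and $f_0=1$. Also $\mathbb Ef_y=\Lambda_y(1)=1$. Hence, for some $y_0>0$, $f_y$ is a probability density whenever $|y|\le y_0$.

Draw $(U,Z)$ with density $f_{y_0b}$ and set $\beta=Z/y_0+be_1$. The first claim holds, and we may take $C_0=1+1/y_0$. Finally,

$$\mathbb E_{\Pi_b}[U^j\beta^h]=\mathbb E[U^j]\;\mathbb E\big[(Z/y_0+be_{i(j)})^h\big],$$

which has degree at most $h_{i(j)}$ in $b$. □

**Theorem 1.** *Let $\mathcal G$ be $s$-regular with $2<s\le4$, and let $\eta>1/s$. There is $c>0$ such that, for all large $n$, there are two priors, indexed by $b\in\{0,1\}$, on laws satisfying Assumptions 1–3 with the following properties.*

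1. *All these laws have binary $Y$ and the same covariate marginal $p$.*
2. *Under prior $b$, $\mu(t)=\mu_*+b\,c\,n^{-\eta}\psi(t)$. This function is 1-Lipschitz, and the number $\mu_*$ is common to both priors.*
3. *The total variation distance between the two laws of the sample tends to zero.*

*Consequently, $\min(R_n,M_n)\ge n^{-2/s-o(1)}$.*

The covariate will concentrate near finitely many sites, and the ADRF will depend on the sum of the outcome's slopes at these sites. Around each site we place mass at a sequence of radii, each contributing about equally to the variance. A smooth test function sees little more than the total variance. Variance can therefore move between neighbouring radii before many units are observed there.

*Proof.* All statements are for large $n$, and constants do not depend on $n$.

**Step 1: scales.** Choose an integer $L\ge1$ with $\eta\,(s-2/(L+1))>1$. Put

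$$\Delta=n^{-\eta},\qquad r_l=\Delta^{1-l/(L+1)},\qquad q_l=\Delta^2/r_l^2\qquad(0\le l\le L+1).$$

For $l\le L$, let $\tau_l$ be the integer power of 2 in $[\Delta^2r_{l+1}^{s-2},\,2\Delta^2r_{l+1}^{s-2})$. Then $\tau_l\ge\Delta^4$, and $1/\tau_l$ is an integer. For $l<L$, the ratio $\tau_{l+1}/\tau_l$ is a multiple of 4. Since $s\le4$ and $r_l\ge\Delta$,

$$n\tau_lq_l\le2n\Delta^4r_l^{s-4}(r_{l+1}/r_l)^{s-2}\le2n\Delta^{s-2/(L+1)}.$$

The right side decays as a power of $n$. We can therefore fix $m$ such that

$$\sum_{l=0}^L\tau_l^{-1}(n\tau_lq_l)^{m+1}\longrightarrow0.\tag{2}$$

**Step 2: windows and latent variables.** Regard doses modulo 1. A *team* is a vector $(d_0,\dots,d_L)\in\{0,1,2,3\}^{L+1}$, with offset $o=\sum_ld_l\tau_l/4$. Its level-$l$ windows are the intervals $o+[i\tau_l,(i+1)\tau_l)$. The windows of one team are nested.

A team is *active* at $t$ if the fractional part of $(t-o)/\tau_l$ lies in $[1/8,3/8)$ for every $l$. The condition at level $l$ involves only $d_0,\dots,d_l$, and it determines $d_l$ from the earlier digits. So exactly one team is active at each dose.

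Give each team a complete $(m+1)$-ary tree, with its root at level $L+1$ and its leaves at level 0. Assign distinct fixed points $x_i\in(-1,1)$, called *sites*, to the leaves of all the trees.

Each root has the whole circle as its only window, and carries the value $\beta=b$. Proceed downward. For each node $x$ at level $l+1$ and each level-$l$ window $W$, draw

$$(U_{y,W},\beta_{y,W})_{y\text{ child of }x}\sim\Pi_{\beta_{x,W'}},$$

where $W'$ is the level-$(l+1)$ window containing $W$. These draws are independent given the higher levels. We use Lemma 1 with $M=C_0^{L-l}$ and a small $\kappa$ chosen in Step 3.

For a site $i$, let $\beta_i(t)$ be its value in the level-0 window containing $t$. Let $U_{i,l}(t)$ be the multiplier of its level-$l$ ancestor in the window containing $t$. For every team,

$$\sum_{i\text{ in the team}}\beta_i(t)=b.\tag{3}$$

**Step 3: covariates.** Fix a 1-periodic Lipschitz function $\phi$ with $|\phi|\le1$, $\phi(0)=0$, $\int_0^1\phi=0$, and $\phi=1$ on $[1/8,3/8]$. For a site $i$ whose team has offset $o$, set

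$$S_{i,l}(t)=(l+1)\Big[1+\phi\Big(\frac{t-o}{\tau_l}\Big)\big(U_{i,l}(t)-1\big)\Big],\qquad v_{i,l}=S_{i,l}-S_{i,l-1},$$

with $S_{i,-1}=0$. Because $\phi$ vanishes at window endpoints, $S_{i,l}$ is $O(\kappa/\tau_l)$-Lipschitz. Moreover, $|v_{i,l}-1|\le(2L+1)\kappa$ and $\int_0^1v_{i,l}\,dt=1$. When the team is active,

$$v_{i,l}=(l+1)U_{i,l}-l\,U_{i,l-1},\tag{4}$$

where the last term is absent for $l=0$.

Let $c_1=1/(4L+4)$, and define

$$\rho_l=c_1q_l(\delta_{r_l}+\delta_{-r_l}-2\delta_0)\quad(l\le L),\qquad \rho_{L+1}=0,\qquad \zeta=c_1\kappa(\delta_\Delta-\delta_{-\Delta}).$$

Given $T=t$, choose a site $i$ uniformly and draw $X-x_i$ from

$$\pi_{i,t}=\delta_0+\sum_{l=0}^Lv_{i,l}(t)\rho_l+(t-\tfrac12)_+\,\zeta .$$

This measure has mass one. Each of its atoms is within a factor $1\pm O(\kappa)$ of the corresponding atom of the probability measure $\delta_0+\sum_l\rho_l$. For small $\kappa$ it is therefore positive, and Assumption 2 holds. Its average over $t$ is $\delta_0+\sum_l\rho_l+\zeta/8$, so $p$ does not depend on the latent variables.

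Taylor's formula gives, uniformly over $g\in\mathcal G$ and $l\le L$,

$$\int g(x_i+x)\,d\rho_l(x)=c_1\Delta^2\big(g''(x_i)+O(r_l^{s-2})\big).$$

Hence $\rho_l-\rho_{l+1}$, translated to any site, has $\mathcal G$-norm $O(\tau_l)$. This includes $l=L$, since $r_{L+1}=1$. Summation by parts gives

$$\sum_lv_{i,l}\rho_l=\sum_lS_{i,l}(\rho_l-\rho_{l+1}).$$

The translates of $\zeta$ have norm $O(\kappa\Delta)$. Thus $\|p_t-p_{t'}\|_{\mathcal G}\le C\kappa|t-t'|$, where $C$ depends only on $L$, $\phi$ and $\mathcal G$. Fix $\kappa$ small enough that Assumption 3 also holds.

**Step 4: outcomes.** Choose $J\ge2$ with $nr_L^J\to0$. For each site, consider the function

$$\gamma(x)(x-x_i)\prod_{i'\ne i}(x-x_{i'})^J .$$

It vanishes at every site, and among the sites its derivative is nonzero only at $x_i$. Its integral under $p$ is therefore a nonzero constant times $\Delta$, plus $O(\Delta^2)$. Multiply it by a bounded factor to obtain $g_i$ with $\int g_i\,dp=\Delta$.

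Let $g_*\in\frac12\mathcal G$ be a positive multiple of $\gamma$ with $g_*\le1/2$ on the segment. Let $Y$ be Bernoulli with mean

$$\mu_t(x)=g_*(x)+c\,\psi(t)\sum_{i\text{ in the team active at }t}\beta_i(t)g_i(x).$$

The number of sites is fixed and the $\beta_i$ are bounded. For small fixed $c$, the sum of the absolute values of the added terms is therefore at most $\min g_*$, and $\mu_t\in\mathcal G$. By (3),

$$\mu(t)=\int g_*\,dp+b\,c\,\Delta\,\psi(t).$$

This proves claims 1 and 2.

**Step 5: the likelihood.** For a unit at site $i$, delete the terms $g_{i'}$ with $i'\ne i$ from $\mu_t$. This changes the law of the sample by $O(nr_L^J)=o(1)$ in total variation. It suffices to study the modified experiment.

Write $\pi_{i,t}$ as the sum of $(1-4c_1\sum_{l\le L}q_l)\delta_0$ and the positive measures

$$4c_1q_l\delta_0+v_{i,l}(t)\rho_l+\mathbf 1\{l=0\}(t-\tfrac12)_+\zeta,\qquad 0\le l\le L.$$

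A unit drawn from the $l$th of these measures receives *label* $l$. The other units are unlabelled. Label $l$ has probability $4c_1q_l$. Hence doses, sites and labels are independent of the latent variables, and we condition on them.

Call this configuration *good* if, for every team and every $l$, each level-$l$ window contains at most $m$ units with label at least $l$. A given unit falls in a given such window with such a label with probability at most $\tau_lq_l$. By (2), the configuration is good with probability tending to one.

The likelihood of an unlabelled unit involves no latent variable, because $g_i(x_i)=0$. For a unit with dose $t$, site $i$ and label $l$, the conditional probability of any value of $(X,Y)$ has the form

$$A_0+A_1v_{i,l}(t)+A_2\,v_{i,l}(t)\beta_i(t),$$

with coefficients free of the latent variables and of $b$. Here we used $g_i(x_i)=0$ and $\psi(t)(t-\frac12)_+=0$. Also, $A_2=0$ unless the team of $i$ is active, in which case (4) applies.

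The likelihood is therefore a linear combination of monomials in which each labelled unit contributes

$$1,\qquad U_{i,l'}(t),\qquad\text{or}\qquad U_{i,l'}(t)\beta_i(t),$$

with $l'$ at most its label. Call the last kind of factor a *signal of type $l'$*.

**Step 6: integrating out the levels.** Fix a good configuration and one such monomial. We prove the following by induction on $l$.

> After the draws at levels below $l$ are integrated out, the monomial equals the product of its $U$-factors of level at least $l$ and a polynomial in the level-$l$ values $\beta_{y,W}$. The degree in $\beta_{y,W}$ is at most the number of signals of type at least $l$ with site at or below $y$ and dose in $W$.

This holds for $l=0$. Suppose it holds for some $l\le L$, and expand the polynomial. By conditional independence, each term can be integrated separately over each draw, indexed by a level-$(l+1)$ node $x$ and a level-$l$ window $W$.

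That draw enters as $U^j\beta^h$, and goodness gives $|j|,|h|\le m$. If a child $y$ has $j_y=0$, then no signal of type exactly $l$ lies at or below $y$ in $W$. For such a child, $h_y$ is at most the number of signals of type greater than $l$ that lie below $x$ in $W$.

By Lemma 1, the integral is a polynomial in $\beta_{x,W'}$ of at most that degree. Multiplying over $W\subset W'$ completes the induction.

There are no signals of type $L+1$, so the final expectation has degree zero in $b$. The two priors thus give the same conditional law on every good configuration. This proves claim 3. The last assertion follows from (1), since $\eta>1/s$ was arbitrary. □

Theorem 1 also limits one-sided bounds. Suppose a statistic is at least $\theta$ with probability $0.9$ under every law in the model. Apply this guarantee under prior 1 and transfer it to prior 0. For large $n$ and some law, the statistic then exceeds $\theta$ by at least $c\,n^{-\eta}\int\psi$ with probability at least $0.8$.

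### B.2 Matching upper bound based on finite samples

Let $\mathcal G$ be the unit ball of a separable reproducing kernel Hilbert space (RKHS) with a measurable kernel satisfying $k(x,x)\le1$.

Pooling re-weighted units across doses requires control of the product of a weight and a loss. Assumption 3 does not provide this directly. For a measurable function $a:\mathcal X\to[a_0,1]$ with $a_0>0$, define

$$\omega(r)=\sup\Big\{\Big|\int afg\,d(P-Q)\Big|:\ f,g\in\mathcal G,\ \mathrm{IPM}_{\mathcal G}(P,Q)\le r\Big\},$$

where $P$ and $Q$ are probability measures.

Divide $[0,1]$ into $K$ equal windows, and fix an integer $1\le N\le n/(4K)$. For a window $I$, let $(X_j,Y_j)_{j\le N}$ be the first $N$ units with dose in $I$ among the first $\lceil n/2\rceil$ units. If there are fewer than $N$, set $\hat\mu_I=0$. Let $X_1',\dots,X_N'$ be the first $N$ covariates among the remaining units. Starting from $w_0=0$, compute

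$$W_j=a(X_j)w_{j-1}(X_j),\qquad w_j=w_{j-1}+\tfrac12\big(k(X_j',\cdot)-W_jk(X_j,\cdot)\big),$$

and set $\hat\mu_I=N^{-1}\sum_jW_jY_j$.

**Theorem 2.** *Under Assumptions 1–3, for an absolute constant $C$,*

$$\mathbb E\Big(\hat\mu_I-K\int_I\mu(t)\,dt\Big)^2\le\frac{CB}{a_0^2}\Big(\frac1N+N\,\omega(\alpha/K)^2\Big).\tag{5}$$

*The right side bounds $R_n$. After adding $K^{-2}$, it bounds $M_n$.*

*Proof.* By Chebyshev's inequality, the window has too few units with probability at most $2/N$. The error is then at most 1. Otherwise its units are i.i.d. from the law given $T\in I$, and we condition on this case. Put

$$p_I=K\int_Ip_t\,dt,\qquad g=K\int_I\mu_t\,dt\in\mathcal G,\qquad B'=B/a_0^2.$$

The target is $\int g\,dp$.

Since $W_jw_{j-1}(X_j)\ge W_j^2$ and $k(x,x)\le1$,

$$\|w_j\|^2\le\|w_{j-1}\|^2+w_{j-1}(X_j')+\tfrac12-\tfrac12W_j^2 .$$

From $p\le Bp_I$ we get $\mathbb E\,w_{j-1}(X_j')\le(B'\,\mathbb EW_j^2)^{1/2}\le B'+\frac14\mathbb EW_j^2$. Summing gives

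$$\mathbb E\|w_j\|^2+\tfrac14\sum_{i\le j}\mathbb EW_i^2\le2B'j.\tag{6}$$

Taking the inner product of the recursion with $g$ yields

$$\hat\mu_I=\frac1N\sum_jg(X_j')-\frac2N\langle w_N,g\rangle+\frac1N\sum_jW_j\big(Y_j-g(X_j)\big).$$

The first term estimates the target with mean squared error at most $1/N$. By (6), the second has second moment at most $8B'/N$.

Given the first $j-1$ steps, the $j$th summand of the third term has mean

$$K\int_I\int a\,w_{j-1}\mu_t\,d(p_t-p_I)\,dt .$$

Since $\|p_t-p_I\|_{\mathcal G}\le\alpha/K$, this is at most $\|w_{j-1}\|\,\omega(\alpha/K)$ in absolute value. By (6), the average of these means has second moment at most $2B'N\omega(\alpha/K)^2$.

What remains is an average of martingale differences. Its second moment is at most $4N^{-2}\sum_j\mathbb EW_j^2\le32B'/N$. This proves (5).

For $\theta$, average the $\hat\mu_I$. For $\mu$, use the step function with values $\hat\mu_I$, and note that a 1-Lipschitz function is within $1/K$ of its window averages. □

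**Lemma 2.** *Let $k(x,x')=\exp(-\lambda|x-x'|^2/2)$ on the unit ball of $\mathbb R^d$, and let $a(x)=\exp(\lambda(|x|^2-1)/2)$. There are $C$ and $r_*>0$, depending only on $\lambda$, such that for $0<r\le r_*$,*

$$\omega(r)\le r\exp\Big(\frac{C\log(1/r)}{\log\log(1/r)}\Big).$$

*Proof.* Let $\nu=P-Q$ satisfy $\|\nu\|_{\mathcal G}\le r$. Let $D_j\le2$ be the Hilbert–Schmidt norm of $\int e^{-\lambda|x|^2/2}x^{\otimes j}\,d\nu$. Expanding the kernel gives

$$\|\nu\|_{\mathcal G}^2=\sum_j\frac{\lambda^j}{j!}D_j^2 .$$

Apply the Cauchy–Schwarz inequality in the tensor square of the RKHS. For every $J$,

$$\begin{aligned}\Big|\int afg\,d\nu\Big|^2&\le\iint a(x)a(x')k(x,x')^2\,d\nu(x)\,d\nu(x')\\&=e^{-\lambda}\sum_j\frac{(2\lambda)^j}{j!}D_j^2\;\le\;2^Jr^2+4\sum_{j>J}\frac{(2\lambda)^j}{j!}.\end{aligned}$$

Take $J=\lceil3\log(1/r)/\log\log(1/r)\rceil$. By Stirling's formula, the last sum is at most $r^2$ for small $r$. □

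**Theorem 3.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, $d\ge1$, and let $\mathcal G$ be the unit ball of an RKHS.*

1. *For a Gaussian kernel of fixed bandwidth, uniformly in $d$,*
$$n^{-1/2-o(1)}\le R_n,\;M_n\le n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).$$
2. *For fixed $d$ and a Matérn kernel with smoothness parameter $\nu>4$,*
$$n^{-1/2-o(1)}\le R_n,\;M_n\le Cn^{-1/2}.$$

*Proof.* The restriction of the Gaussian unit ball to a diameter does not depend on $d$. It is bounded in $C^4$, and its span contains $e^{-\lambda x^2/2}P(x)$ for every polynomial $P$.

The Matérn RKHS is, up to equivalence of norms, the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ [18]. It embeds in $C^4$ and contains the restrictions of all polynomials. Both classes are therefore 4-regular, and Theorem 1 gives the lower bounds.

For the upper bounds, use Theorem 2 with $K=\lceil\sqrt n\rceil$ and $N=\lfloor n/(4K)\rfloor$. Lemma 2 handles the Gaussian kernel. A Sobolev space of order above $d/2$ satisfies $\|fg\|\le C\|f\|\|g\|$ [19]. For the Matérn kernel, the choice $a=1$ therefore gives $\omega(r)\le Cr$. □

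By Markov's inequality, the estimator $\hat\theta$ gives the generalization bound $\theta\le\hat\theta+\xi^{-1/2}n^{-1/4+o(1)}$ with probability at least $1-\xi$. This bound has no IPM term.

### B.3 Comparison with other integral probability metrics

A nearest-neighbour argument in the style of Stone [20] shows that the slow rate does not occur for every class.

**Property 1.** *Let $\mathcal G$ consist of the 1-Lipschitz functions from $[-1,1]$ to $[-1,1]$, so that its IPM is the Wasserstein distance. Then $R_n$ and $M_n$ are $O(n^{-2/3})$.*

*Proof.* Use the sampling scheme of Section B.2 with $K=\lceil n^{1/3}\rceil^2$ and $N=\lfloor n/(4K)\rfloor$. Give different windows disjoint sets of $X'_j$. Except with exponentially small probability, all windows have enough units, and we condition on this event.

Add independent noise, uniform on $[-1/N,1/N]$, to every covariate. Match each perturbed $X'_j$ to the nearest perturbed covariate in its window. Let $\hat\mu_I$ be the average of the matched outcomes.

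By overlap and exchangeability, a window unit at a given perturbed position is matched to $X_1'$ with probability at most $2B/N$. Indeed, a point on the line is the nearest neighbour of at most two others. Averaging over its noise gives

$$\mathbb E\hat\mu_I=K\int_I\int w\,\mu_t\,dp_t\,dt,$$

where $0\le w\le2B$ and $w$ is $BN$-Lipschitz.

Replacing $p_t$ by $p_I$ costs $O(N/K)$. The resulting expression is the mean of $g=K\int_I\mu_t\,dt$ at the matched covariate. The nearest-neighbour distances of $N+1$ points in $[-2,2]$ sum to at most 8, so this mean is within $(8B+2)/N$ of $\int g\,dp$. The bias is thus $O(n^{-1/3})$.

Given the perturbed window sample, the variance is at most $1/N$. Deleting one window unit changes the conditional mean by at most the perturbed population mass of its Voronoi cell. That mass is at most $B$ times the sum of two adjacent uniform spacings. The Efron–Stein inequality therefore bounds the variance of the conditional mean by $8B^2/N$.

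Finally, average the independent $\hat\mu_I$ over blocks of $\sqrt K$ consecutive windows to estimate $\mu$, and over all windows to estimate $\theta$. □

Lemma 4 of [1] allows any bounded universal kernel. In that generality, no rate can be guaranteed.

**Theorem 4.** *For every sequence $\varrho_n\to0$, there is a continuous universal kernel on $[-1,1]$ with $k\le1$ whose unit ball satisfies $\min(R_n,M_n)\ge\varrho_n$ for all large $n$.*

*Proof.* Take $k(x,x')=\sum_ja_j(xx')^j$ with $0<a_j\le2^{-j-1}$. Its RKHS contains all polynomials, so it is universal.

Fix $m\ge3$. Let $P$ be uniform on $[-1,1]$, let $Q$ be its $m$-point Gauss quadrature rule, and let $H$ be the Legendre polynomial of degree $m$. Then $H=0$ on the support of $Q$, and $P$ and $Q$ have equal moments up to degree $2m-1$. Suppose that

$$\sum_{j\ge2m}a_j\le\frac1{16n^4}.\tag{7}$$

Then $\|P-Q\|_{\mathcal G}\le\tau$, where $\tau=1/(2n^2)$.

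Put $\ell(x)=1+x/2$. Since $H\notin\operatorname{span}\{1,\ell H\}$, there is a polynomial $f$ with $|f|\le1$ such that

$$\int f\,dP=\int f\ell H\,dP=0<\int fH\,dP.$$

Regard doses modulo 1 and define

$$u(t)=\kappa\big(\xi(t)\sin(2\pi t/\tau)+\xi'(t)\cos(2\pi t/\tau)\big).$$

Here $\xi$ takes independent uniform signs on the windows $[i\tau,(i+1)\tau)$. Independently, $\xi'$ does the same on these windows shifted by $\tau/4$. The function $u$ is $O(\kappa/\tau)$-Lipschitz and has integral zero. At every dose, $\mathbb Eu(t)=0$ and $\mathbb Eu(t)^2=\kappa^2$.

For $b\in\{0,1\}$, take binary outcomes with

$$\begin{aligned}p_t&=\tfrac12(\ell P+Q)+\tfrac12u(t)(P-Q)+\kappa(t-\tfrac12)_+fP,\\ \mu_t&=\tfrac12\sqrt{a_0}+b\,c_m\,\psi(t)\big(1-u(t)\ell/\kappa^2\big)H .\end{aligned}$$

Assumptions 2 and 3 hold for small $\kappa$ depending only on $\alpha$ and $B$. Because $H$ is orthogonal to $\ell$ and $\ell^2$ under $P$,

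$$\mu(t)=\tfrac12\sqrt{a_0}+b\,c_m\,\psi(t)\,\frac\kappa8\int fH\,dP .$$

For small $c_m>0$, we have $\mu_t\in\mathcal G$ and $0\le\mu_t\le1$, and $\mu$ is 1-Lipschitz. The choice of $c_m$ depends on the kernel only through $a_0,\dots,a_{m+1}$.

For $t<1/2$, averaging over the signs gives

$$\mathbb E\big[(1-u(t)\ell/\kappa^2)H\,p_t\big]=\tfrac12(1+\ell)H\,Q=0 .$$

So the averaged law of one unit does not depend on $b$. With probability at least $1/2$, all doses are more than $\tau$ apart, and different units then use independent signs. Hence $\mathrm{TV}\le1/2$. By (1), condition (7) implies $\min(R_n,M_n)\ge e_m$, where $e_m>0$ does not depend on $n$ and depends on the kernel only through $a_0,\dots,a_{m+1}$.

Choose $n_m\ge m$ such that $\varrho_n\le e_{m+1}$ for all $n>n_m$. Require $a_j\le2^{-j}n_m^{-4}$ for all $j\ge2m$. These requirements can be met recursively, because $n_m$ involves only $a_0,\dots,a_{m+2}$ and $m+2<2m$.

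Given $n>n_3$, take the least $m\ge3$ with $n\le n_m$. Then (7) holds, and $n>n_{m-1}$ gives $e_m\ge\varrho_n$. □

## C Scope of the Results

**Hard instances.** The ADRF in our lower bounds is infinitely smooth, but individual responses oscillate rapidly in the dose, as the assumptions of [1] allow. The covariate law in Theorem 1 is discrete and depends on $n$. We make no such lower-bound claim for models that restrict the covariate density or impose a fixed modulus of continuity on $t\mapsto\mu_t$.

**Sharpness.** Theorem 3 determines the exponent but leaves a factor $n^{o(1)}$ open. Its estimator uses signed weights. For $s$-regular classes with $3<s<4$, Theorem 1 already rules out the rate $n^{-1/3}$, but we do not prove a matching upper bound.
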